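# Private Statistical Estimation of Many Regression Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy, $m$ quantiles of a real random variable can be estimated at a cost that is only polylogarithmic in $m$. We determine what this cost becomes in the presence of covariates. Consider linear quantile regression with $d\ge2$ coefficients, $n$ samples and privacy budget $\epsilon$. Up to logarithmic factors, the smallest distance to the non-private estimator that can be guaranteed uniformly over $m$ levels is
$$\frac1{n\epsilon}\,\min\Big\{m,\ (n\epsilon)^{\frac d{2d-1}}\Big\}^{\frac{d-1}{2d}},$$
and the minimax risk is this quantity plus $n^{-1/2}$. With a single covariate, the cost is thus $m^{1/4}/(n\epsilon)$, and it saturates at $(n\epsilon)^{-5/6}$ for the whole quantile process. The polynomial cost comes from misspecification: when the conditional quantiles are exactly linear, the same estimator has risk $n^{-1/2}+\mathrm{polylog}(n)/(n\epsilon)$, for any number of levels. The estimator satisfies pure differential privacy, and the lower bounds also hold for approximate differential privacy.

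## 1. Introduction

Statistics computed on personal records can expose those records. Differential privacy (DP) (Dwork et al., 2006) limits this exposure by bounding the influence of each record on the law of the output. Since all released statistics draw on one budget, it matters how accuracy degrades with their number.

Quantiles behave very well in this respect. For a density bounded above and below, Lalanne, Garivier and Gribonval (2023) bounded the error on $m$ quantiles by a statistical term and a *privacy overhead*. Up to logarithms, the overhead is $m/(n\epsilon)$ if the budget is split among the quantiles, but only $1/(n\epsilon)$ for the recursive algorithm of Kaplan et al. (2022). They also estimated the whole quantile function, with data generation in mind, and asked about minimax optimality.

Generating records with several attributes requires *conditional* quantiles. So does describing how a wage distribution changes with education. The standard tool is quantile regression (Koenker and Bassett, 1978). Let $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X=(X^0,\dots,X^{d-1})$ and $X^0=1$. The regression quantile of level $p$ is
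$$\beta(p)=\arg\min_b\ \mathbb E\big[\ell_p(Y-\langle X,b\rangle)-\ell_p(Y)\big],\qquad \ell_p(u)=u\,(p-\mathbb 1_{u<0}).$$
For $d=1$, this is the quantile function. For $d\ge2$, it gives the conditional quantile when that quantile is linear in $X$, and a best linear approximation otherwise (Angrist et al., 2006).

This article finds the cost of privately estimating $\beta$ at many levels.

### 1.1 Related work

**Without covariates.** One quantile can be estimated with the exponential mechanism (Smith, 2011). Algorithms for many quantiles were given by Gillenwater et al. (2021), Kaplan et al. (2022) and Imola et al. (2025). The last of these has a $\log^2m$ dependence for well-separated levels. It relies on continual counting (Dwork et al., 2010; Chan et al., 2011), for which the squared logarithm is now known to be optimal (Bairaktari et al., 2026; Harrison and Leeman, 2026).

**With covariates.** Private quantile regression at a given level is studied by Reimherr and Awan (2019) and Shen et al. (2025), and in the local model by Liu and Hu (2026). Tran et al. (2024) treat several levels by dividing the budget among them. Dividing the budget gives an overhead of order $m/(n\epsilon)$, and hence $(n\epsilon)^{-1/2}$ for the whole process after interpolation. We know of no earlier minimax result on the dependence on $m$ for $d\ge2$.

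**Linear queries.** The exponent $(d-1)/(2d)$ is that of halfspace discrepancy (Alexander, 1990; Matoušek, 1999). Muthukrishnan and Nikolov (2012) showed that it governs halfspace counting on a public point set under approximate DP. We borrow from this literature the use of low-crossing structures, Fourier estimates and reconstruction attacks. Our problem differs in that the queries lie along an unknown curve determined by the data, and the density bound limits how much this curve can wind.

We also use multiplicative weights (Hardt and Rothblum, 2010) and distance-penalized envelopes of densities (Borgs et al., 2018; Fitzsimons, 2026). Lemma 3.2 is a variance-sensitive form of the square-root rate for pure DP query release of Fitzsimons (2026) and Zou (2026). It is related to the relative-error guarantees of Ghazi et al. (2025).

### 1.2 Contributions

Throughout, $d\ge2$, $0<\epsilon\le1$, $n\ge4$ and $N=n\epsilon\ge1$. For $m\in\{1,2,\dots,\infty\}$, let
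$$\omega=\frac1N\min\Big\{m,\ N^{\frac d{2d-1}}\Big\}^{\frac{d-1}{2d}}.$$

We construct an $\epsilon$-DP estimator that stays within $O(\omega\log^3n)$ of the non-private estimator at all $m$ levels (Theorem 3.4). We then show that this is optimal up to logarithms, including for constant $\epsilon$ (Theorem 4.3). No smoothness of the density is assumed. The resulting minimax risks (Corollary 4.4) are as follows, up to a factor $\log^3n$ in the second term.

| Model | $m\le N^{d/(2d-1)}$ levels | Whole process |
|---|---|---|
| Linear conditional quantiles | $n^{-1/2}+N^{-1}$ | $n^{-1/2}+N^{-1}$ |
| General | $n^{-1/2}+m^{\frac{d-1}{2d}}N^{-1}$ | $n^{-1/2}+N^{-\frac{3d-1}{4d-2}}$ |

One estimator attains both rows without being told which applies.

## 2. Background

### 2.1 Differential privacy

Two datasets of size $n$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
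$$\mathbb P(\mathcal M(\mathcal D)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in S)+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $S$. It is $\epsilon$-DP if $\delta=0$. For datasets differing in $s$ records, the inequality holds with parameters $(s\epsilon,\,se^{s\epsilon}\delta)$, which is called group privacy. Budgets add up under adaptive composition.

If a score $u$ changes by at most $\Delta u$ between neighbors, then sampling with density proportional to $e^{\epsilon u/(2\Delta u)}$ with respect to a fixed measure is $\epsilon$-DP. This is the exponential mechanism (McSherry and Talwar, 2007).

### 2.2 Regression quantiles

Levels range over $I_\infty=[\frac14,\frac34]$ or over the grid $I_m=\{\frac14+\frac j{2(m+1)}:1\le j\le m\}$. Norms are Euclidean, and $\|f\|_I=\sup_{p\in I}\|f(p)\|$. Set
$$G(b)=\mathbb E\big[X\,\mathbb 1_{Y\le\langle X,b\rangle}\big],\qquad \bar x=\mathbb EX.$$
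The gradient of the objective defining $\beta(p)$ is $G(b)-p\bar x$, so $G(\beta(p))=p\bar x$.

Given $n$ i.i.d. records, $G_n$ and $\bar x_n$ denote the empirical versions of $G$ and $\bar x$. The non-private estimator $\tilde\beta(p)$ is any measurable choice of minimizer of $\sum_i\ell_p(Y_i-\langle X_i,b\rangle)$.

For $A\ge1$, let $\mathcal P_A$ be the set of laws satisfying the following two conditions.

1. $\|X\|\le A$, and $Y$ has a conditional density $\pi(\cdot\mid X)\le A$.
2. For each $p\in I_\infty$, $\beta(p)$ exists, $\|\beta(p)\|\le A$, and
$$H(b):=\mathbb E\big[\pi(\langle X,b\rangle\mid X)\,XX^\top\big]\succeq A^{-1}\,\mathrm{Id}\quad\text{whenever }\|b-\beta(p)\|\le 1/A.$$

The subclass $\mathcal P_A^{\rm lin}$ consists of the laws with $\mathbb P(Y\le\langle X,\beta(p)\rangle\mid X)=p$ for all $p\in I_\infty$. Privacy is required on all datasets whose covariates have norm at most $A$. The letters $c,C$ denote positive constants that depend only on $d$ and $A$.

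### 2.3 Results taken from the literature

**Fact 2.1** (VC classes; see Boucheron et al., 2005). A class $\mathcal S$ of VC dimension $V$ cuts at most $(M+1)^V$ subsets out of $M$ points. The empirical measure satisfies $\mathbb E\sup_{\mathcal S}|P_n-P|\le C_V/\sqrt n$. With probability at least $1-1/n$, for all $S\in\mathcal S$,
$$|P_n(S)-P(S)|\le C_V\Big(\sqrt{P(S)\log n/n}+\log n/n\Big).$$

**Fact 2.2** (Paths with few crossings; Chazelle and Welzl, 1989; see also Matoušek, 1999). Any $M$ points of $\mathbb R^d$ can be ordered so that every halfspace separates at most $C_dM^{1-1/d}$ consecutive pairs.

**Fact 2.3** (Vitale, 1996). For a standard Gaussian vector $g$ and a compact set $K$,
$$\mathbb E\exp\Big(\sup_{a\in K}\big[\langle a,g\rangle-\|a\|^2/2\big]\Big)\le\exp\Big(\mathbb E\sup_{a\in K}\langle a,g\rangle\Big).$$

## 3. Statistical utility of an anchored estimator

### 3.1 How to release $G_n$ near the quantile curve

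A record *separates* $b$ and $b'$ if $\mathbb 1_{Y\le\langle X,b\rangle}\ne\mathbb 1_{Y\le\langle X,b'\rangle}$. Let $S_n(b,b')$ be the fraction of such records. Put
$$L=\frac{\log n}n,\qquad\eta=\frac{\log^2n}N.$$
The first lemma reduces our task to solving $G_n(b)=p\bar x_n$ approximately.

**Lemma 3.1** (Regularity of the sample). Let $P\in\mathcal P_A$. With probability at least $1-C/n$, the following hold for all $b,b'$ and all $p,p'\in I_\infty$.

(a) $S_n(b,b')\le C(\|b-b'\|+L)$, and
$$\|(G_n-G)(b)-(G_n-G)(b')\|\le C\big(\sqrt{L\|b-b'\|}+L\big).$$

(b) $\|G_n(\tilde\beta(p))-p\bar x_n\|\le C/n$ and $\|\tilde\beta(p)-\beta(p)\|+\|\bar x_n-\bar x\|\le C\sqrt L$.

(c) If $\|b\|\le A+1$, then $\|b-\tilde\beta(p)\|\le C(\|G_n(b)-p\bar x_n\|+L)$. Also, $\|\tilde\beta(p)-\tilde\beta(p')\|\le C(|p-p'|+L)$.

Moreover, $\mathbb E[1\wedge\|\tilde\beta-\beta\|_{I_\infty}]\le C/\sqrt n$.

See Appendix A for the proof. We release $G_n$ in two ways. The first is accurate for increments between nearby points. Let $\Gamma$ be a $1/n$-net of the ball of radius $A+1$, contained in that ball, with $|\Gamma|\le(Cn)^d$.

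**Lemma 3.2** (Increments). There is an $\epsilon$-DP mechanism that outputs $\hat D:\Gamma^2\to\mathbb R^d$ such that, for every dataset, with probability at least $1-1/n$,
$$\|\hat D(b,b')-G_n(b)+G_n(b')\|\le C\big(\sqrt{\eta\,S_n(b,b')}+\eta\big)\quad\text{for all }b,b'\in\Gamma.$$

The second is accurate at a short list of points, called anchors.

**Lemma 3.3** (Anchors). Fix $b_1,\dots,b_M\in\mathbb R^d$ with $M\le n$, and $k\ge1$. There is a mechanism, $\epsilon$-DP on all datasets, with the following property. If each record separates at most $k$ consecutive pairs, then with probability at least $1-1/n^2$ its outputs satisfy
$$\max_j\|\hat G(b_j)-G_n(b_j)\|\le C\sqrt k\,\eta.$$

These lemmas are proved in Appendices B and C.

### 3.2 The estimator

Let $I\subset I_\infty$ be the set of requested levels. Release an estimate $\hat x$ of $\bar x_n$ with Laplace noise, and release $\hat D$. Each uses a budget of $\epsilon/3$.

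A *run* starts from a constant function $\hat\beta_0:I\to\Gamma$ and has $T=\lceil\log_2\log_2n\rceil$ rounds. Round $t$ has three steps.

1. Choose anchor levels $J_t\subset I$, and set $b_{p'}=\hat\beta_{t-1}(p')$ for $p'\in J_t$.
2. Order these anchors and apply Lemma 3.3 with budget $\epsilon/(6T)$.
3. For each $p\in I$, with $p'$ the nearest level in $J_t$, set
$$\hat\beta_t(p)\in\arg\min_{b\in\Gamma}\big\|\hat G(b_{p'})+\hat D(b,b_{p'})-p\hat x\big\|.$$

We make two runs. The first orders the anchors using Fact 2.2, and the second orders them by level. The output $\hat\beta$ is chosen by comparing the two runs. Appendix D specifies $J_t$, $k$ and the comparison. By composition, $\hat\beta$ is $\epsilon$-DP.

### 3.3 Statistical properties

**Theorem 3.4** (Utility of the anchored estimator). Let $I$ be any set of $m$ levels in $I_\infty$, or let $I=I_\infty$ and $m=\infty$. For every $P\in\mathcal P_A$,
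$$\mathbb P\big(\|\hat\beta-\tilde\beta\|_I>C\omega\log^3n\big)\le C/n.$$
If $P\in\mathcal P_A^{\rm lin}$, the same bound holds with $\omega\log^3n$ replaced by $\theta+\sqrt{\theta/\sqrt n}$, where $\theta=\log^3n/N$.

*Sketch of proof.* Ignore logarithms. With $M$ anchors, Fact 2.2 and Lemma 3.3 give an error of $M^{(d-1)/(2d)}/N$ at the anchors. After a few rounds, the anchors are close to the curve $\tilde\beta$. Moving from an anchor to any other level then costs $(MN)^{-1/2}$ by Lemma 3.2. The two errors balance at $M=N^{d/(2d-1)}$.

In the linear model, $p\mapsto\langle X,\beta(p)\rangle$ is increasing. Ordering suitably spaced anchors by level therefore gives a constant $k$. The details are in Appendix D. ∎

**Statistical complexity.** The theorem compares $\hat\beta$ with the non-private estimator on the same sample. The statistical term is therefore that of $\tilde\beta$, with no loss in the constant.

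**Privacy overhead.** The overhead stops growing at $m=N^{d/(2d-1)}$. If $\epsilon\ge n^{-d/(3d-1)}\log^5n$, then $\sqrt n\,\|\hat\beta-\tilde\beta\|_{I_\infty}\to0$ in probability. Every weak limit theorem for $\sqrt n(\tilde\beta-\beta)$ then holds for the private process too. In the linear model, $\epsilon\ge n^{-1/2}\log^4n$ suffices.

## 4. Lower bounds

### 4.1 Motivation: fitted quantiles can cross

Without covariates, a record lies above the estimated quantiles up to some level and below them afterwards. Recursive algorithms depend on this.

With covariates, the fitted lines of a misspecified model can all pass close to one point. A record near that point can then switch sides many times as $p$ increases. We construct a law for which the curve $p\mapsto\tilde\beta(p)$, after a linear rescaling, is spread throughout a $d$-dimensional box. Following this curve accurately then reveals too much about individual records.

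### 4.2 A quantile curve that fills a box

For an integer $q$ and $a\in\{1,\dots,q\}^{d-1}$, define
$$\rho=\tfrac1{10}q^{-d},\qquad W=\mathrm{diag}(\rho^{-1},\dots,\rho^{-1},q),\qquad u_a=(1,a/q),\qquad x_a=\rho Wu_a.$$
Then $x_a^0=1$ and $\langle x_a,b\rangle=\rho\langle u_a,Wb\rangle$.

**Lemma 4.1** (Hard distributions). There are positive constants $A_0,q_0,n_0,\lambda,\zeta_0$, depending only on $d$, with the following property. If $q\ge q_0$ and $q^d\le m$, there are a law $P_0$ and a set $J\subset I_m$ with $(q/8)^d\le|J|\le q^d$ such that:

(a) Under $P_0$, each $x_a$ has probability $\lambda q^{1-d}$, and $Y$ is uniform on $[-1,1]$ given $X=x_a$.

(b) Let $P$ be obtained from $P_0$ by changing the conditional laws at the points $x_a$. Suppose that they remain supported on $[-1,1]$, with densities in $[\frac14,1]$, and that their distribution functions move by at most $\zeta_0\rho$. Then $P\in\mathcal P_{A_0}$.

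(c) For such a $P$ and $n\ge\max(n_0,q^{2d-1})$, with probability at least $1-C/n$, the points $W\tilde\beta(p)$, $p\in J$, are $\frac12$-separated and lie in $[-\frac32q,\frac32q]^d$.

The construction is in Appendix E. All its conditional densities lie between $1/10$ and $2$ on $[-1,1]$.

To detect individual records, we correlate the errors of the estimator with an oscillating function. Fix a smooth probability density $\phi$ supported in $[\frac12,1]$, and let
$$\psi(x)=2\int\cos(tx)\,\phi(t)\,dt.$$
This is a Schwartz function, and $\psi\ge1$ on $[-1,1]$.

**Lemma 4.2** (Almost orthogonality of ridge functions). For $\frac14$-separated points $w_p\in[-2q,2q]^d$ and real numbers $R_p$,
$$\sum_a\sum_{j\in\mathbb Z}\Big(\sum_pR_p\,\psi(\langle u_a,w_p\rangle-j)\Big)^2\le Cq^{d-1}\sum_pR_p^2.$$

See Appendix F for the proof.

### 4.3 Optimality

**Theorem 4.3** (Lower bound on the privacy overhead). Let $A\ge A_0$, $\min(m,N)\ge C$ and $0\le\delta\le c\epsilon$. Every $(\epsilon,\delta)$-DP estimator $\hat\beta$ satisfies
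$$\sup_{P\in\mathcal P_A}\mathbb E\big[1\wedge\|\hat\beta-\tilde\beta\|_{I_m}\big]\ge c\,\omega-C\,\frac{\log n}n.$$

*Sketch of proof.* We hide about $q^d$ bits in the sample. Each bit shifts about $1/\epsilon$ responses by $\rho$. Flipping a typical bit changes the number of records below the fitted hyperplane by about $1/\epsilon$, at about $q^{d-1}$ levels. Privacy prevents the detection of this change, so the errors of the estimator must be large enough to mask it. By Lemma 4.2, masking all the bits at once requires count errors of order $q^{(d-1)/2}/\epsilon$. The density bound allows $q^{2d-1}$ to be as large as $cN$. The details are in Appendix G. ∎

Let $\mathfrak R(\mathcal P)=\inf_{\hat\beta}\sup_{P\in\mathcal P}\mathbb E\|\hat\beta-\beta\|_{I_m}$, where the infimum is over $(\epsilon,\delta)$-DP estimators.

**Corollary 4.4** (Minimax risk). If $A$ is large enough in terms of $d$ and $0\le\delta\le c\epsilon$, then for every $m\le\infty$,
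$$c\,(n^{-1/2}+\omega)\le\mathfrak R(\mathcal P_A)\le C\,(n^{-1/2}+\omega\log^3n),$$
$$c\,(n^{-1/2}+N^{-1})\le\mathfrak R(\mathcal P_A^{\rm lin})\le C\,(n^{-1/2}+N^{-1}\log^3n).$$

See Appendix H for the proof. In particular, estimating the whole process at the rate $n^{-1/2}$ over $\mathcal P_A$ requires $\epsilon\gtrsim n^{-d/(3d-1)}$. This matches the sufficient condition of Section 3.3 up to logarithms.

## 5. Conclusion

The polylogarithmic cost of many private quantiles persists with covariates when the linear model is exact. In general, the cost grows as $m^{(d-1)/(2d)}$ until $m$ reaches $(n\epsilon)^{d/(2d-1)}$. Beyond that point, further levels are free.

The upper and lower bounds differ by logarithmic factors, the constants depend on $d$, and we make no claim of computational efficiency. It also remains to determine how smoothness of the density, or of the covariate distribution, moves the saturation point.

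## A. Proof of Lemma 3.1

We may assume that $n$ is large. By Fubini's theorem,
$$G(b)-G(b')=\int_0^1H(b'+t(b-b'))\,(b-b')\,dt,$$
and $H\succeq0$ everywhere. If $b'$ is within $1/(2A)$ of some $\beta(p)$, it follows that
$$\langle G(b)-G(b'),b-b'\rangle\ge A^{-1}\|b-b'\|\min\{\|b-b'\|,\,1/(2A)\}.\tag{1}$$

**Part (a).** A record separates $b$ and $b'$ with probability at most $A^2\|b-b'\|$. Apply Fact 2.1 to the sets
$$\{\pm X^l>t\}\cap\{Y\le\langle X,b\rangle\}\cap\{Y>\langle X,b'\rangle\},$$
and to the same sets with some of the conditions omitted. Integrating over $t\in[0,A]$ gives (a). It also shows that
$$\xi_n=\sup_b\|G_n(b)-G(b)\|+\|\bar x_n-\bar x\|$$
satisfies $\xi_n\le C\sqrt L$ on the same event, and that $\mathbb E\xi_n\le C/\sqrt n$.

**Part (b).** Any $d+1$ covariate vectors are linearly dependent, and the responses have conditional densities. So, almost surely, no hyperplane $y=\langle x,b\rangle$ contains more than $d$ records. The optimality condition for $\tilde\beta(p)$ then gives $\|G_n(\tilde\beta(p))-p\bar x_n\|\le Ad/n$.

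The vector $G_n(b)-p\bar x_n$ is a subgradient of the averaged empirical objective at $b$. If $A\xi_n<\|b-\beta(p)\|\le1/(2A)$, then by (1) its inner product with $b-\beta(p)$ is positive. Convexity gives $\|\tilde\beta(p)-\beta(p)\|\le A\xi_n$. This proves (b) and the bound in expectation.

**Part (c).** Let $r=\|b-\tilde\beta(p)\|$, which is bounded by a constant. By (1), (a) and (b),
$$\|G_n(b)-p\bar x_n\|\ge cr-C(\sqrt{Lr}+L)\ge cr/2-C'L.$$
Taking $b=\tilde\beta(p')$ gives the second assertion. ∎

## B. Proof of Lemma 3.2

**Reduction to a finite space.** Map each record $(x,y)$ to $(\tilde x,v)$. Here $\tilde x$ is the nearest point to $x$ in a $1/n$-net of the ball of radius $A$, and $v=(\mathbb 1_{y\le\langle x,b\rangle})_{b\in\Gamma}$. By Fact 2.1, the set $\mathcal U$ of possible images satisfies $\log|\mathcal U|\le C\log n$.

Let $\mu$ be the empirical measure on $\mathcal U$. Let $\mathcal F$ consist of the $[0,1]$-valued functions
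$$A^{-1}(\tilde x^l)_\pm\,v(b)\,(1-v(b')).$$
Up to an error of $1/n$, each coordinate of $G_n(b)-G_n(b')$ is $A$ times a signed sum of four integrals $\mu f$, each at most $S_n(b,b')$. It therefore suffices to release a measure $h$ on $\mathcal U$ such that
$$|hf-\mu f|\le C\big(\sqrt{\eta\,\mu f}+\eta\big)\quad\text{for all }f\in\mathcal F.\tag{2}$$

**The mechanism.** Let $h_0=1/(n|\mathcal U|)$. A *move* is a pair $(f,s)$ with $f\in\mathcal F$ and $s\in\{\pm2^{-i}:1\le i\le\lceil\log_2n\rceil\}$. It replaces $h$ by $he^{sf}$, clipped pointwise to $[h_0,1]$. Let $V$ be the number of moves. Starting from $h\equiv h_0$, every finite word of moves defines a measure $h$.

Give a word the reference weight $(2V)^{-\text{length}}$ and the score
$$u(h)=\sum_{z\in\mathcal U}\big(\mu(z)\log h(z)-h(z)\big).$$
The weights are summable. The score is nonpositive and has sensitivity at most $\log(1/h_0)/n$. We sample a word with the exponential mechanism, whose inverse temperature is $\kappa=N/(2\log(1/h_0))$.

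**Accuracy.** Call a word *bad* if some move raises its score by at least $\log(2Vn)/\kappa$. Appending one such move multiplies the probability of the word by at least $n$. Distinct words have distinct extensions, so the bad words have total probability at most $1/n$.

Clipping at $1$ cannot lower the score, since $\mu(z)\le1$. Clipping at $h_0$ lowers it by at most $1/n$. As $e^{sf}-1\le sf+s^2f$, the move $(f,s)$ raises the score by at least
$$s(\mu f-hf)-s^2hf-1/n.$$
Put $g=\log(2Vn)/\kappa+1/n\le C\eta$. A word that is not bad satisfies
$$|\mu f-hf|\le|s|\,hf+g/|s|$$
for all moves. Taking $|s|=1/2$ gives $hf\le2\mu f+4g$. Now take $|s|$ within a factor $2$ of $\sqrt{g/(2\mu f+4g)}$, which lies in $[1/n,1/2]$. This gives (2). ∎

## C. Proof of Lemma 3.3

**Dyadic increments.** A record defines $v_j=\mathbb 1_{y\le\langle x,b_j\rangle}$ for $1\le j\le M$. Set $v_0=0$. If the record separates more than $k$ consecutive pairs, replace $v$ by $0$.

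Let $\Phi v$ list the increments $v_{j'}-v_j$ over all dyadic intervals $(j,j']\subset(0,M]$. Then
$$\|\Phi v\|\le r:=\sqrt{(k+1)(1+\log_2M)},$$
and each $v_j$ is the sum of a fixed set of at most $1+\log_2M$ coordinates of $\Phi v$.

There are at most $U=(M+1)^{d+1}$ possible vectors $\Phi v$. Let $K$ be their symmetric convex hull, and let $\|\cdot\|_K$ be its gauge. The Gaussian maximal inequality gives
$$\mathbb E\sup_{a\in K}\langle a,g\rangle\le w:=r\sqrt{2\log(2U)}.$$

**The noise.** Let $\varphi$ be the density of $\mathcal N(0,w^2\mathrm{Id})$, and set
$$f(z)=\sup_a\varphi(z-a)\,e^{-2\|a\|_K}.$$
Then $\int f\ge1$ and $f(z+a)\le e^{2\|a\|_K}f(z)$. By Fact 2.3, $\int\sup_{a\in jK}\varphi(z-a)\,dz\le e^j$.

Let $\|t\|\le1/(2r)$, so that $\langle t,a\rangle\le j/2$ on $jK$. We have
$$\varphi(z-a)\,e^{\langle t,z\rangle}=\varphi(z-a-w^2t)\,e^{\langle t,a\rangle+w^2\|t\|^2/2}.$$
Splitting the supremum over the shells $j-1\le\|a\|_K\le j$ gives
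$$\int f(z)\,e^{\langle t,z\rangle}dz\le e^{w^2/(8r^2)}\sum_{j\ge1}e^{-2(j-1)+j/2+j}\le12\,(2U)^{1/4}.\tag{3}$$
In particular $f$ is integrable. Let $\xi$ have density proportional to $f$.

**The mechanism.** For each coordinate $l$, release
$$\sum_iX_i^l\,\Phi v^{(i)}+\frac{4Ad}\epsilon\,\xi^l,$$
where $v^{(i)}$ comes from record $i$ and the $\xi^l$ are independent copies of $\xi$. Changing one record moves the sum by an element of $2AK$, so each release is $(\epsilon/d)$-DP.

Obtain $\hat G(b_j)$ by adding the relevant coordinates and dividing by $n$. By (3) and Markov's inequality, the projection of $\xi$ on a fixed unit vector is at most $Cr\log n$ in absolute value, except with probability $1/(dn^3)$. If no record was replaced, a union bound gives an error of at most $Cr\sqrt{1+\log_2M}\,\log n/N\le C\sqrt k\,\eta$. ∎

## D. Proof of Theorem 3.4

We work on the event of Lemma 3.1, on the success events of all calls to Lemmas 3.2 and 3.3, and on the event $\|\hat x-\bar x_n\|\le C\eta$. The total failure probability is at most $C/n$. Note that $L\le\eta$.

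**One round.** Let $e_t=\|\hat\beta_t-\tilde\beta\|_I$. Suppose that every level of $I$ is within $h$ of $J_t$, and that each record separates at most $k$ consecutive pairs of anchors. Put
$$s=\sqrt k\,\theta+\sqrt{\eta h}+\sqrt{\eta e_{t-1}}.$$
Fix $p$, and let $\Psi(b)$ be the objective of step 3. Write $r(b)=\|b-\tilde\beta(p)\|$. By Lemma 3.1(c),
$$\|b-b_{p'}\|\le r(b)+e_{t-1}+C(h+L).$$
Lemmas 3.1(a), 3.2 and 3.3 then give, for all $b\in\Gamma$,
$$\big|\Psi(b)-\|G_n(b)-p\bar x_n\|\big|\le C\big(s+\sqrt{\eta\,r(b)}\big).$$

At the point of $\Gamma$ nearest to $\tilde\beta(p)$, this and Lemma 3.1(a,b) yield $\Psi\le Cs$. At the minimizer, Lemma 3.1(c) therefore yields $r\le C(s+\sqrt{\eta r})$, and so $r\le Cs$. We have shown that
$$e_t\le C\big(\sqrt k\,\theta+\sqrt{\eta h}+\sqrt{\eta e_{t-1}}\big).\tag{4}$$

**The iteration.** For a large constant $C_1$, let
$$\Delta_1=C_1\,\omega\log^3n,\qquad\Delta_2=C_1\Big(\theta+\sqrt{\theta/\sqrt n}\Big).$$
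In run $i$, set $E_t=4\Delta_i\,n^{2^{-t}}$. Then
$$e_0\le E_0,\qquad \Delta_i+\sqrt{\Delta_iE_{t-1}}\le E_t,\qquad E_T\le8\Delta_i.$$
To obtain $e_T\le8\Delta_i$, it thus suffices to show that $e_{t-1}\le E_{t-1}$ implies
$$e_t\le\Delta_i+\sqrt{\Delta_iE_{t-1}}.\tag{5}$$

**First run.** Let $M=\min\{m,\lceil N^{d/(2d-1)}\rceil\}$. If $M=m$, take $J_t=I$, so that $h=0$. Otherwise take a maximal $1/M$-separated subset of $I$. Then $h\le1/M$, and
$$\sqrt{\eta h}\le\frac{\log n}{\sqrt{NM}}\le C\omega\log n.$$
In both cases $|J_t|\le M$. Order the anchors by Fact 2.2 and take $k=\lceil C_dM^{1-1/d}\rceil$. Then $\sqrt k\,\theta\le C\omega\log^3n$, and (4) implies (5).

**Second run.** Take $h=E_{t-1}+\sqrt L$, and let $J_t$ be a maximal $h$-separated subset of $I$, in increasing order.

Suppose that $P\in\mathcal P_A^{\rm lin}$. Since $\pi\le A$, almost surely $\langle X_i,\beta(p')\rangle$ increases by at least $h/A$ from one anchor level to the next. Also, $\|b_{p'}-\beta(p')\|\le Ch$ by Lemma 3.1(b).

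The sequence $\mathbb 1_{Y_i\le\langle X_i,b_{p'}\rangle}$ therefore agrees with the monotone sequence $\mathbb 1_{Y_i\le\langle X_i,\beta(p')\rangle}$, except where $|Y_i-\langle X_i,\beta(p')\rangle|\le CAh$. There are at most $2CA^2+1$ such positions. We may thus fix a constant $k$ that does not depend on $C_1$. Finally,
$$\sqrt{\eta h}\le\sqrt{\eta E_{t-1}}+\sqrt{\theta/\sqrt n},$$
so (4) again implies (5).

**Choosing a run.** Output the second run if $\Delta_2\le\Delta_1$ and the two runs are within $16\Delta_1$ of each other. Otherwise output the first. The distance to $\tilde\beta$ is at most $24\Delta_1$ for every $P\in\mathcal P_A$. It is at most $8\min(\Delta_1,\Delta_2)$ for $P\in\mathcal P_A^{\rm lin}$. ∎

## E. Proof of Lemma 4.1

**The curve.** Let $\mathrm{tri}(t)$ be the distance from $t$ to $2\mathbb Z$. For $p\in[\frac15,\frac45]$, set
$$\beta^*(p)=\Big(q\rho\,\mathrm{tri}(qp),\ \dots,\ q\rho\,\mathrm{tri}(q^{d-1}p),\ p-\tfrac12\Big).$$
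Each of the first $d-1$ coordinates is bounded by $1/10$ and is $1/10$-Lipschitz.

**The law.** Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the canonical basis. The vectors
$$z_0=\mathbf e_0+\mathbf e_{d-1},\qquad z_l=z_0+\mathbf e_l\quad(1\le l\le d-1)$$
also form a basis. Each function $p\mapsto\langle z_l,\beta^*(p)\rangle$ takes values in $[-0.8,0.8]$ and has slopes in $[0.8,2.2]$.

Give each $z_l$ probability $(1-\lambda)/d$, and define the law at the points $x_a$ as in (a). Define functions $r_l$ by
$$\frac{1-\lambda}d\sum_lr_l(p)\,z_l=-\lambda q^{1-d}\sum_ax_a\Big(\frac{1+\langle x_a,\beta^*(p)\rangle}2-p\Big).$$
Choose $\lambda$ small enough, in terms of $d$ only, that each $r_l$ is bounded by $1/10$ and is $1/10$-Lipschitz. Define the conditional distribution function at $z_l$ by
$$F_l(\langle z_l,\beta^*(p)\rangle)=p+r_l(p),$$
and extend it linearly to $F_l(-1)=0$ and $F_l(1)=1$. Its density lies in $[1/10,2]$. This defines $P_0$.

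For $q$ large, $|\langle x_a,\beta^*(p)\rangle|\le dq\rho\le1/2$. The function $G_0$ associated with $P_0$ therefore satisfies $G_0(\beta^*(p))=p\bar x$.

**Part (b).** Let $p\in I_\infty$ and $\|b-\beta^*(p)\|\le1/10$. Then $|\langle z_l,b\rangle|<1$ for all $l$, so the atoms $z_l$ alone give $H(b)\succeq c\,\mathrm{Id}$, under both $P_0$ and $P$.

Moreover, $\sup_b\|G(b)-G_0(b)\|\le\sqrt d\,\zeta_0\rho$. The convexity argument of Appendix A shows that, for $\zeta_0$ small, $\beta(p)$ exists and
$$\|\beta(p)-\beta^*(p)\|\le C\zeta_0\rho\le1/20.$$
Hence $P\in\mathcal P_{A_0}$, for a constant $A_0$ that does not change when $\zeta_0$ is decreased.

**The levels.** Let $S$ be the set of $p\in I_\infty$ such that $q^ip\bmod2\in[\frac14,\frac34]$ for $i=1,\dots,d-1$. For $q\ge16$, an interval of length $q^{-i}/2$ contains at least $q/8$ of the intervals of length $q^{-i-1}/2$ defined by the next condition. So $S$ contains at least $(q/8)^{d-1}$ intervals of length $q^{1-d}/2$, at mutual distances greater than $q^{1-d}$.

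The mesh of $I_m$ is at most $q^{-d}/2$. We can therefore choose a $q^{-d}$-separated set $J\subset S\cap I_m$ with $(q/8)^d\le|J|\le q^d$.

Let $p\ne p'$ be in $J$, and put $t=|p-p'|$.

- If $t\ge1/q$, the last coordinates of $W\beta^*(p)$ and $W\beta^*(p')$ differ by at least $1$.
- Otherwise, $q^{-i-1}\le t<q^{-i}$ for some $1\le i\le d-1$. Then $q^ip$ and $q^ip'$ lie on the same increasing branch of $\mathrm{tri}$. The corresponding coordinates differ by $q^{i+1}t\ge\max(1,q^2t)$.

**Part (c).** We show that this separation survives sampling. Within distance $q^{1-d}/4$ of any level of $J$, the curve $\beta^*$ is affine, with a velocity that is the same for all levels of $J$. Each $r_l$ is an affine function of $(p,\beta^*(p))$. Hence $F_l$ is affine near $\langle z_l,\beta^*(p)\rangle$, with a slope that does not depend on $p\in J$. There is thus a single matrix $H_*\succeq c\,\mathrm{Id}$ such that
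$$G_0(\beta^*(p)+v)=p\bar x+H_*v\qquad\text{for }p\in J,\ \|v\|\le cq^{1-d}.\tag{6}$$

Let $\tau=q^{d-1}\sqrt L$. Since $q^{2d-1}\le n$, we have $\tau\to0$ as $n\to\infty$, uniformly in $q$. Work on the event of Lemma 3.1, and put $v(p)=\tilde\beta(p)-\beta^*(p)$. Then
$$\|v(p)\|\le C(\sqrt L+\zeta_0\rho)\le C(\tau+\zeta_0)\,q^{1-d}.$$
Take $n_0$ large and $\zeta_0$ small. Then (6) applies to $v(p)$. Also $\|Wv(p)\|\le q/2$, which gives the inclusion in the box. The last coordinate of $Wv(p)$ is at most $1/4$ in absolute value, which gives the separation when $t\ge1/q$.

For $t<1/q$, combine (6) with Lemma 3.1(b) to get
$$H_*v(p)=p(\bar x_n-\bar x)-(G_n-G)(\tilde\beta(p))+O(\zeta_0\rho+1/n).$$
Subtract the same identity at $p'$. Lemma 3.1 gives
$$\|v(p)-v(p')\|\le C(\sqrt{tL}+L+\zeta_0\rho).$$
Since $q^dL\le\tau^2$, it follows that
$$\|Wv(p)-Wv(p')\|\le C\big(\tau\sqrt{q^2t}+\tau^2+\zeta_0\big)\le\tfrac12\max(1,q^2t).$$
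The points $W\tilde\beta(p)$, $p\in J$, are therefore $\frac12$-separated. ∎

## F. Proof of Lemma 4.2

Let $(c_{a,j})$ be finitely supported, and put $g_a(x)=\sum_jc_{a,j}\psi(x-j)$. By duality, it suffices to prove that
$$\sum_p\Big(\sum_ag_a(\langle u_a,w_p\rangle)\Big)^2\le Cq^{d-1}\sum_{a,j}c_{a,j}^2.\tag{7}$$

Fix a real Schwartz function $\chi$ with $\chi\ge1$ on $[-2,2]^d$ and with spectrum in the ball of radius $1/10$. Set
$$f_a(w)=\chi(w/q)\,g_a(\langle u_a,w\rangle),\qquad f=\sum_af_a.$$
The spectrum of $f_a$ lies within $1/(10q)$ of $\{tu_a:\frac12\le|t|\le1\}$.

Suppose that $a_i\ne a_i'$, and let $\xi=tu_a-t'u_{a'}$ with $|t|\ge1/2$. Then $t(a_i-a_i')/q=\xi_i-\xi_0a_i'/q$, so $\|\xi\|\ge1/(4q)$. The spectra of the $f_a$ are thus disjoint, and the $f_a$ are orthogonal. Integrating first in the coordinate $w_0$, and then using Cauchy–Schwarz and the decay of $\psi$, we get
$$\int f^2=\sum_a\int f_a^2\le Cq^{d-1}\sum_a\int g_a^2\le Cq^{d-1}\sum_{a,j}c_{a,j}^2.$$

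The spectrum of $f$ lies in a fixed ball, so $f=f*\chi_1$ for a fixed Schwartz function $\chi_1$. By Cauchy–Schwarz and the separation of the points,
$$\sum_pf(w_p)^2\le\|\chi_1\|_1\int f(w)^2\sum_p|\chi_1(w_p-w)|\,dw\le C\int f^2.$$
As $\chi(w_p/q)\ge1$, this proves (7). ∎

## G. Proof of Theorem 4.3

For a small constant $c_0$, take
$$q=\big\lfloor\min\{m^{1/d},\ (c_0N)^{1/(2d-1)}\}\big\rfloor.$$
Lemma 4.1 applies, and $q^{(d-1)/2}/N$ is within a constant factor of $\omega$. Let $\mathcal E$ be the supremum in the theorem. We make two reductions.

- We may assume $\mathcal E\le\rho/100$, because $\rho\ge c\omega$.
- We may assume that $q^{d-1}/\epsilon$ exceeds a large multiple of $\log n$, because the claimed bound is otherwise nonpositive for a suitable $C$.

**Step 1: hidden bits.** Draw $n$ records $(X_i,Y_i)$ from $P_0$. A *cell* is a pair $\gamma=(a,j)$ with $|j|\le3dq$. It contains the records with $X_i=x_a$ and $Y_i/\rho\in(j-1,j]$. There are at most $7dq^d$ cells.

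Mark each record lying in a cell independently with probability
$$\zeta=\frac{2q^{d-1}}{\lambda\rho N}\le\frac{20c_0}\lambda.$$
Choose $c_0$ so that $\zeta\le\min(\zeta_0,1/2)$. The number $s_\gamma$ of marked records in $\gamma$ is binomial with mean $1/\epsilon$.

Draw independent uniform bits $\sigma_\gamma\in\{0,1\}$. Form the dataset $\mathcal D^\sigma=(X_i,Y_i^\sigma)_i$ by adding $\sigma_\gamma\rho$ to each marked response in $\gamma$. Given $\sigma$, this is an i.i.d. sample from a law covered by Lemma 4.1(b). Indeed, the conditional densities at the $x_a$ lie in $[\frac{1-\zeta}2,\frac{1+\zeta}2]$, and their distribution functions move by at most $\zeta\rho/2$.

Run the estimator on $\mathcal D^\sigma$. Call an output $b=(b_p)_{p\in J}$ *spread* if the points $Wb_p$ are $\frac14$-separated and lie in $[-2q,2q]^d$. By Markov's inequality, $\|\hat\beta-\tilde\beta\|_J\le\rho/8$ with probability at least $0.92$. Since $\|W\|=1/\rho$, Lemma 4.1(c) shows that $\hat\beta$ is spread with probability at least $3/4$.

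**Step 2: one statistic per bit.** For any output $b$, let
$$R_p^\sigma(b)=\sum_i\big(\mathbb 1_{Y_i^\sigma\le\langle X_i,b_p\rangle}-p\big).$$
For a spread output and $\gamma=(a,j)$, define
$$Z_\gamma^\sigma(b)=\sum_{p\in J}\psi(\langle u_a,Wb_p\rangle-j)\,R_p^\sigma(b).$$
Let $B_\gamma(b)$ be the number of pairs $(i,p)$, with $i$ marked in $\gamma$ and $p\in J$, such that
$$Y_i\le\langle X_i,b_p\rangle<Y_i+\rho.\tag{8}$$
If $b$ is not spread, set $Z_\gamma^\sigma(b)=B_\gamma(b)=0$.

Let $\sigma'$ be $\sigma$ with the bit $\gamma$ flipped. The pairs satisfying (8) are exactly those whose indicator changes under this flip, and they all change in the same direction. Each such pair has $|\langle u_a,Wb_p\rangle-j|\le1$, where $\psi\ge1$. Hence, for every $b$,
$$|Z_\gamma^\sigma(b)|+|Z_\gamma^{\sigma'}(b)|\ge B_\gamma(b).\tag{9}$$
By a volume comparison, a slab of bounded width contains at most $Cq^{d-1}$ separated points of the box. Therefore
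$$B_\gamma(b)\le Cq^{d-1}s_\gamma.\tag{10}$$

**Step 3: many pairs change.** For a fixed $b_p$ with $Wb_p\in[-2q,2q]^d$, the expected number of marked records satisfying (8), over all cells, is $n\lambda\zeta\rho/2=q^{d-1}/\epsilon$. By Fact 2.1 and our second reduction, with probability at least $1-1/n$ the actual number is at least half of this for all such $b_p$ simultaneously. As $|J|\ge(q/8)^d$,
$$\mathbb E\sum_\gamma B_\gamma(\hat\beta)\ge cq^{2d-1}/\epsilon.$$
For $\Lambda>0$, we have $\mathbb E[s_\gamma\mathbb 1_{s_\gamma>\Lambda/\epsilon}]\le(\epsilon/\Lambda)\,\mathbb Es_\gamma^2\le2/(\Lambda\epsilon)$. By (10), we can fix a constant $\Lambda$ such that
$$\mathbb E\sum_\gamma B_\gamma(\hat\beta)\,\mathbb 1_{s_\gamma\le\Lambda/\epsilon}\ge c'q^{2d-1}/\epsilon.\tag{11}$$

**Step 4: privacy.** Condition on the original records and the marks, and consider a cell with $s_\gamma\le\Lambda/\epsilon$. Put $t^\sigma(b)=\min\{|Z_\gamma^\sigma(b)|,B_\gamma(b)\}$. By (9), $B_\gamma\le t^\sigma+t^{\sigma'}$.

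The datasets $\mathcal D^\sigma$ and $\mathcal D^{\sigma'}$ differ in $s_\gamma$ records. Group privacy and (10) give
$$\mathbb E\,t^{\sigma'}(\hat\beta(\mathcal D^\sigma))\le e^\Lambda\,\mathbb E\,t^{\sigma'}(\hat\beta(\mathcal D^{\sigma'}))+C\delta q^{d-1}/\epsilon^2.$$
Average over $\sigma$, noting that $\sigma'$ is also uniform. Then remove the conditioning and sum over the cells. For $\delta\le c\epsilon$ with $c$ small, (11) yields
$$\mathbb E\sum_\gamma|Z_\gamma^\sigma(\hat\beta)|\ge cq^{2d-1}/\epsilon.\tag{12}$$

**Step 5: accuracy.** By Cauchy–Schwarz and Lemma 4.2,
$$\sum_\gamma|Z_\gamma^\sigma(b)|\le Cq^{d/2}\Big(q^{d-1}\sum_{p\in J}R_p^\sigma(b)^2\Big)^{1/2}\le Cq^{(3d-1)/2}\max_{p\in J}|R_p^\sigma(b)|.$$
Together with (12), this gives
$$\mathbb E\max_{p\in J}|R_p^\sigma(\hat\beta)|\ge cq^{(d-1)/2}/\epsilon.$$

On the other hand, $R_p^\sigma(b)/n$ is the intercept coordinate of $G_n(b_p)-p\bar x_n$, and it is always at most $1$ in absolute value. By Lemma 3.1(a,b), the same expectation is therefore at most $C(n\mathcal E+\log n)$. Dividing by $n$ proves the theorem. ∎

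## H. Proof of Corollary 4.4

**Upper bounds.** The estimator of Theorem 3.4 always satisfies $\|\hat\beta-\beta\|_I\le2A+1$, so the failure events contribute at most $C/n$ to the risk. The bounds follow from Theorem 3.4, the last assertion of Lemma 3.1, and the inequality $\sqrt{\theta/\sqrt n}\le\theta+n^{-1/2}$.

**Lower bound in the linear model.** Let $X$ be uniform on the vectors $z_l$ of Appendix E. Let $Y$ be independent of $X$, with density $(1\pm s\,\mathrm{sign}(y))/2$ on $[-1,1]$, where $s\le1/4$. Both laws belong to $\mathcal P_A^{\rm lin}$ for $A$ large, and their regression quantiles differ by at least $cs$ at every level.

By Pinsker's inequality, the laws of the output under the two hypotheses are within $Cs\sqrt n$ in total variation. They are also within $CsN$. Indeed, the samples can be coupled to differ in $ns$ records on average, and each changed record moves the law of the output by at most $e^\epsilon-1+\delta\le3\epsilon$.

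Take $s=c\max(n^{-1/2},N^{-1})$, so that this distance is at most $1/2$. Le Cam's two-point bound gives
$$\mathfrak R(\mathcal P_A)\ge\mathfrak R(\mathcal P_A^{\rm lin})\ge c\,(n^{-1/2}+N^{-1}).\tag{13}$$

**Lower bound in general.** If $\min(m,N)$ is bounded, then $\omega\le C/N$, and (13) suffices. Otherwise, Theorem 4.3, Lemma 3.1 and the triangle inequality give $\mathfrak R(\mathcal P_A)\ge c\omega-Cn^{-1/2}$. A convex combination of this bound and (13) gives $\mathfrak R(\mathcal P_A)\ge c\,(n^{-1/2}+\omega)$. ∎
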